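# How Many Subset Row Inequalities Are Needed to Approximate Their Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every subset row inequality in the master problem of a Branch-and-Cut-and-Price algorithm adds a resource to the pricing problem. This paper asks how many of them are needed to obtain a fraction $1-\varepsilon$ of the LP bound of the whole family. Consider the Vehicle Routing Problem with Time Windows with $n$ customers, the triangle inequality and an unlimited fleet. For the three-row inequalities of Jepsen et al., we show that the worst-case number is $\Theta(n/\varepsilon^2)$, for $\varepsilon$ between a constant multiple of $n^{-1/2}$ and a small constant. The lower bound holds on an instance where the three-row inequalities close the integrality gap. It persists if arbitrary rank-1 cuts on a bounded number of rows may be chosen and all capacity and $k$-path inequalities are added for free. The upper bound holds for every Set Partition Problem with monotone costs. For subset row inequalities of any size with parameter $k\le K$ it is $O(n\log K/\varepsilon^2)$.

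## 1. Introduction

In the Vehicle Routing Problem with Time Windows (VRPTW), $n$ customers are to be divided among routes of least total cost, subject to vehicle capacity and time windows. A Branch-and-Cut-and-Price (BCP) algorithm bounds the optimum by the LP relaxation of a Set Partition Problem whose columns are the routes.

Jepsen et al. (2006) strengthened this master problem with the *subset row inequalities* (SR-inequalities). Using only those on three rows, they solved ten open Solomon instances. Petersen et al. (2008) extended the approach to Chvátal-Gomory rank-1 cuts, and Pecin et al. (2017) determined the best multipliers for up to five rows. Unlike the 2-path cuts of Kohl et al. (1999) and the $k$-path cuts of Cook and Rich (1999), these cuts are non-robust: each one with a nonzero dual value must be tracked by the labels of the pricing algorithm. Later work reduces the cost per cut, through limited memory (Pecin et al. 2017) or unreachability (Faldum et al. 2025).

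We study how far the *number* of cuts can be reduced by selecting them well. There are $\binom n3$ three-row inequalities and exponentially many SR-inequalities in all, and we know of no earlier bounds on how many are needed to approximate their LP bound. Our results are as follows.

- **Lower bound.** There are routing instances on a line where the three-row inequalities close the gap, but any $q$ rank-1 cuts on at most $r$ rows leave a relative gap $\Omega_r(\sqrt{n/q})$. Here $q$ ranges from $n$ to a small multiple of $n^2$, and all capacity and $k$-path inequalities may be present (Proposition 3). If customers can also be outsourced, the same holds for SR-inequalities of any size (Proposition 4).
- **Upper bound.** Under monotone costs, every family of SR-inequalities with $k\le K$ contains at most $q$ members that attain its bound up to a relative error $O(\sqrt{n\log K/q})$. For fixed $K$ this also holds for rank-1 cuts with denominators at most $K$ (Proposition 8).

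Thus $\sqrt{n/q}$ is the exact worst-case rate in this range, both for the cuts separated by Jepsen et al. and for the five-row family of Pecin et al. with full memory.

The closest earlier work concerns sparsification. For preserving all cuts of a graph, $\Theta(n/\varepsilon^2)$ edges are sufficient (Batson et al. 2012) and necessary (Andoni et al. 2016). Bansal et al. (2019) and Pelleg and Živný (2021) obtained additive sparsifiers with $O(n\varepsilon^{-2}\log(1/\varepsilon))$ constraints of bounded arity. Basu et al. (2026) obtained size $O(n/\varepsilon^2)$ for binary linear codes. Together with our Proposition 6, their theorem gives another proof of the case $K=2$ of the upper bound. All these results approximate a given function on every subset. A lower bound for cutting planes must exclude more, since only one optimal value has to be preserved and the LP may use any dual solution. Klein and Young (2015) proved lower bounds on the number of iterations of Dantzig-Wolfe methods, which count columns rather than cuts.

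Section 2 defines the master problem and the cuts. Section 3 proves the lower bounds and Section 4 the upper bound. Section 5 contains concluding remarks.

## 2. Master Problem and Cuts

Let $C$ be the set of $n$ customers. A column is a nonempty set $p\subseteq C$ that one route can serve, and $c_p\ge0$ is the least cost of such a route. With $P$ the set of columns, the LP master problem minimizes $c\lambda=\sum_p c_p\lambda_p$ over

$$\Lambda=\Big\{\lambda\in\mathbb R_+^P:\ \sum_{p\ni i}\lambda_p=1\quad\forall i\in C\Big\}.\tag{1}$$

As in the master problem of Jepsen et al., the number of vehicles is not limited.

**Definition 1.** The costs are *monotone* if all singletons are columns, and every nonempty subset $p'$ of a column $p$ is a column with $c_{p'}\le c_p$.

A feasible VRPTW instance has monotone costs when travel costs and times obey the triangle inequality, because customers can be skipped.

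**Definition 2.** For $u\in[0,1)^C$ write $u(p)=\sum_{i\in p}u_i$. The *rank-1 cut* with multipliers $u$ is

$$\sum_p\lfloor u(p)\rfloor\lambda_p\le\lfloor u(C)\rfloor.\tag{2}$$

It has *denominator* $k$ if $ku$ is integral. The *SR-inequality* $(S,k)$, where $2\le k\le|S|$, has $u_i=1/k$ on $S$ and $u_i=0$ elsewhere. The *three-row inequalities* are those with $|S|=3$ and $k=2$.

Let $f_u(p)$ be the fractional part of $u(p)$. Since $\sum_pu(p)\lambda_p=u(C)$ on $\Lambda$, inequality (2) has the same slack as

$$f_u(\lambda):=\sum_pf_u(p)\lambda_p\ \ge\ f_u(C).\tag{3}$$

In particular, a point of $\Lambda$ violates a rank-1 cut by less than 1.

**Definition 3.** An *$r$-row cut* is an inequality $\sum_p\beta(p\cap S)\lambda_p\le\beta(S)$, where $|S|\le r$, $\beta(\emptyset)=0$, and $\beta(x)+\beta(x')\le\beta(x\cup x')$ for disjoint $x,x'\subseteq S$.

Every rank-1 cut with at most $r$ nonzero multipliers is an $r$-row cut. Its limited-memory versions are weaker, so our lower bounds apply to them too.

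Let $\kappa(S)$ be the least number of columns that partition $S$. The *path inequalities* are

$$\sum_{p:\,p\cap S\ne\emptyset}\lambda_p\ge\kappa(S)\qquad\forall S\subseteq C.\tag{4}$$

This is the strengthened form used by Baldacci et al. (2008) for capacity constraints. It implies all rounded capacity, 2-path and $k$-path inequalities. Let $\Lambda^+$ be the set of points of $\Lambda$ that satisfy (4). For a set $\mathcal G$ of cuts, $z(\mathcal G)$ and $z^+(\mathcal G)$ denote the minimum of $c\lambda$ subject to $\mathcal G$, over $\Lambda$ and $\Lambda^+$ respectively.

## 3. Lower Bounds on the Number of Cuts

**Example 1.** Let $N$ be a multiple of 4. The instance $I_N$ lies on a line with the depot at 0. The vehicle capacity is $2N$ and the time windows are not binding. There is a set $X$ of $N$ small customers, and there are six large customers. The *room* of a large customer is the number of small customers that fit in its vehicle.

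| Customers | Position | Demand | Room |
|---|---|---|---|
| $i\in X$ | $8$ | $1$ | |
| $a$ | $8$ | $3N/2$ | $N/2$ |
| $b$ | $2$ | $3N/2$ | $N/2$ |
| $d_1,\dots,d_4$ | $9/2$ | $7N/4$ | $N/4$ |

No column contains two large customers. The column $\{b\}$ costs 4, each $\{d_t\}$ costs 9, and every other column costs 16. Dividing $X$ equally between $a$ and $b$ gives a solution of cost 68.

The instance $I'_N$ has the same columns, but each $\{i\}$ with $i\in X$ costs only $32/N$. This models outsourcing a small customer at a fixed price. Both instances have monotone costs.

**Proposition 1.** *In both $I_N$ and $I'_N$, the three-row inequalities on the sets $\{a,i,j\}$ with $i,j\in X$ give the bound 68, which is therefore the integer optimum.*

*Proof.* Put $\pi_a=12$, $\pi_b=4$, $\pi_{d_t}=9$, and $\pi_i=32/N-16/N^2$ for $i\in X$. For $p\subseteq C$ define

$$F(p)=\pi(p)-\frac{32}{N^2}\sum_{\{i,j\}\subseteq X}\Big\lfloor\frac{|p\cap\{a,i,j\}|}2\Big\rfloor .$$

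With $t=|p\cap X|/N$, counting pairs gives

$$F(p)=\pi(p\setminus X)+\begin{cases}16t^2&a\in p,\\ 16(2t-t^2)&a\notin p.\end{cases}$$

Both expressions increase on $[0,1]$. They give $F(p)=16$ when $p=X$ and when a large customer's room is filled. Also $F(\{i\})=\pi_i\le c_{\{i\}}$ for every $i\in C$. Hence $F(p)\le c_p$ for all columns. Every $\lambda\in\Lambda$ that satisfies the cuts therefore has $c\lambda\ge\sum_pF(p)\lambda_p\ge F(C)=68$. □

### 3.1. Sums of few local functions

Every equal division of $X$ is optimal. We will see that this forces a near-optimal dual solution to be almost constant on the halves of $X$. The next proposition shows that, with few cuts, such a dual solution is almost affine, meaning close to a function $x\mapsto h_0+\sum_{i\in x}h_i$.

**Proposition 2.** *For each $r\ge2$ there are constants $\alpha_r,A_r>0$ with the following property. Let $|X|=N$ be even and $N\le q\le\alpha_rN^2$. Let $G:2^X\to\mathbb R$ be an affine function plus at most $q$ terms $G_t(x\cap S_t)$ with $|S_t|\le r$. Suppose that the values of $G$ on sets of size $N/2$ lie in an interval of length $\eta$. Then there are a set $L\subseteq X$ with $|L|\ge0.9N$ and an affine function $H$ such that*

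$$|G(x)-H(x)|\le A_r\,\eta\sqrt{q/N}\qquad\forall x\subseteq L.$$

*Proof.* The range of $q$ implies $N\ge1/\alpha_r$, so $N$ is large when $\alpha_r$ is small. Let $D=10rq/N$, and let $L$ consist of the elements that lie in at most $D$ of the sets $S_t$. Then $|L|\ge0.9N$. For $i\ne j$ put

$$G_{ij}(x)=G(x\cup\{i\})-G(x\cup\{j\}),\qquad x\subseteq X\setminus\{i,j\},$$

and let $m_{ij}$ be the mean of $|G_{ij}|$ over the sets of size $N/2-1$.

*(i) Swaps have a small average effect.* We use Markov's polynomial inequality in the manner of Filmus et al. (2016). Fix a set $x$ of size $N/2$ and a perfect matching between $x$ and $X\setminus x$. Consider the matched pairs whose swap alone increases $G$. Swap each of them independently with probability $\theta$, and let $\varphi(\theta)$ be the expected value of $G$.

Then $\varphi$ is a polynomial of degree at most $r$, and its values on $[0,1]$ lie in an interval of length $\eta$. Markov's inequality gives $\varphi'(0)\le r^2\eta$, and $\varphi'(0)$ is the sum of the increases. The decreases are bounded in the same way. Hence the $N/2$ swaps change $G$ by at most $4r^2\eta/N$ on average, in absolute value. Averaging over $x$ and the matching gives

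$$\sum_{i\ne j}m_{ij}\le4r^2\eta N.\tag{5}$$

*(ii) From averages to Fourier coefficients.* Let $\chi_i(x)$ be $1$ if $i\in x$ and $-1$ otherwise. Expand functions in the basis $\chi_T=\prod_{i\in T}\chi_i$. Write $\|\cdot\|_A$ for the sum of the absolute values of the coefficients, and $\|\cdot\|_2$ for the root mean square over all subsets.

Let $i,j\in L$. The terms whose set $S_t$ contains neither $i$ nor $j$ cancel in $G_{ij}$. So $G_{ij}$ has degree at most $r$, depends on $v\le2rD$ elements, and has at most $2^{r+1}D$ nonzero coefficients.

Bonami's lemma states that $\mathbb E\,Q^4\le9^r(\mathbb E\,Q^2)^2$ for $Q$ of degree at most $r$ (O'Donnell 2014, Chapter 9). By the Paley-Zygmund inequality, a uniformly random subset therefore satisfies $|G_{ij}|\ge\|G_{ij}\|_2/2$ with probability at least $\frac9{16}9^{-r}$.

Drawing $v$ balls from a two-colour urn of size $M$ without replacement, instead of with replacement, changes any probability by at most $4v/M$ (Diaconis and Freedman 1980). Here $M=N-2$ and $v\le20r^2\alpha_rN$. For small $\alpha_r$, the same event thus has probability at least $\frac129^{-r}$ among the sets of size $N/2-1$. It follows that $\|G_{ij}\|_2\le4\cdot9^rm_{ij}$, and Cauchy-Schwarz gives

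$$\|G_{ij}\|_A\le4\cdot9^r\sqrt{2^{r+1}D}\;m_{ij}\qquad(i,j\in L).\tag{6}$$

*(iii) The nonlinear part is small.* Let $g$ and $g_{ij}$ be the restrictions of $G$ and $G_{ij}$ to subsets of $L$, and let $\hat g(T)$ be the coefficients of $g$. Fixing variables does not increase $\|\cdot\|_A$, so

$$\|G_{ij}\|_A\ge\|g_{ij}\|_A=2\sum_{T\subseteq L\setminus\{i,j\}}|\hat g(T\cup\{i\})-\hat g(T\cup\{j\})|.$$

Suppose $|U|\ge2$ and $\hat g(U)\ne0$. Then $U$ lies in some $S_t$. Choose distinct $i,i'\in U$ and put $T=U\setminus\{i\}$. At most $rD$ elements share a set $S_t$ with $i'$, and these include all of $U$. Every other $j\in L$ has $\hat g(T\cup\{j\})=0$.

For small $\alpha_r$ there are at least $0.9N-rD\ge N/2$ such $j$, and each triple $(i,j,T)$ contributes $2|\hat g(U)|$ above. Different sets $U$ give different triples. By (5) and (6),

$$N\sum_{|U|\ge2}|\hat g(U)|\le\sum_{i\ne j\in L}\|G_{ij}\|_A\le16r^2\,9^r\sqrt{2^{r+1}D}\;\eta N.$$

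Take $H$ to be the part of $g$ of degree at most one. □

### 3.2. Cuts on a bounded number of rows

**Proposition 3.** *For each $r\ge3$ there are constants $\alpha_r,\gamma_r>0$ such that, if $N\le q\le\alpha_rN^2$, every set $\mathcal G$ of at most $q$ $r$-row cuts for $I_N$ has*

$$z^+(\mathcal G)\le68-\gamma_r\sqrt{N/q}.$$

*Proof.* Take $\alpha_r\le1/20$ as in Proposition 2, so that $N\ge20$. Let $\Delta=68-z^+(\mathcal G)\ge0$. Since $q\ge N$, we may assume $\Delta\le1/10$.

*(i) The dual solution.* Write a set in (4) as $S=\Gamma\cup T$, where $\Gamma$ consists of large customers and $T\subseteq X$. The inequality follows from (1) unless $\Gamma\neq\emptyset$ and $|T|$ exceeds the total room of $\Gamma$. In that case $\kappa(S)=|\Gamma|+1$, and (4) becomes

$$\sum_p\nu_S(p)\lambda_p\ge1,$$

where $\nu_S(p)$ is 1 if $p$ meets $T$ and misses $\Gamma$, and 0 otherwise. We keep only these sets $S$. They have the following properties.

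- Always $|T|>N/4$.
- If $|T|\le N/2$, then $\Gamma$ is a single $d_t$.
- If $a\in\Gamma$, then $|T|>N/2$, $b\notin\Gamma$, and $\Gamma$ contains at most one $d_t$.

LP duality gives weights $\mu_S\ge0$ and a function $F(p)=\pi(p)-\sum_t\sigma_t\beta_t(p\cap S_t)$, with one term $\sigma_t\ge0$ for each cut of $\mathcal G$, such that

$$F(p)+\sum_S\mu_S\nu_S(p)\le c_p\quad\forall p\in P,\qquad F(C)+\sum_S\mu_S=68-\Delta.\tag{7}$$

The function $F$ is defined on all subsets of $C$. By Definition 3 it is subadditive on disjoint sets, and $F(\emptyset)=0$.

*(ii) The path inequalities have limited weight.* Summing (7) over the columns of an integer solution $\Pi$ and using subadditivity gives

$$\sum_S\mu_S\Big(\sum_{p\in\Pi}\nu_S(p)-1\Big)\le c(\Pi)-68+\Delta.\tag{8}$$

Every term on the left is nonnegative. Let $\mu_0$ be the total weight of the sets with $|T|\le N/2$, and let $\mu_a$ be the total weight of those with $a\in\Gamma$.

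First divide $X$ equally and at random between $a$ and $b$. If $|T|\le N/2$, both routes miss $\Gamma$, and both meet $T$ with probability at least $1/2$. Taking expectations in (8) gives $\mu_0\le2\Delta$.

Next divide $X$ at random into a half and two quarters. Give the half to $a$ and the quarters to two randomly chosen $d_t$, and serve the other large customers alone. This costs 70. If $a\in\Gamma$, each quarter route misses $\Gamma$ with probability at least $3/4$. Independently, it meets $T$ with probability at least $1-2^{-N/4}\ge29/30$. So (8) gives $0.45\mu_a\le2+\Delta$, and hence $\mu_a\le5$.

*(iii) The cuts must supply a nonlinear function.* For $x\subseteq X$ define

$$G(x)=F(C)-F(\{a\}\cup(X\setminus x))-40.$$

We have $F(\{b\})\le4$ and $F(\{d_t\})\le9$. Subadditivity therefore gives $G(x)\le F(x)$ and $G(x)\le F(x\cup\{b\})-4$. A set of at least $N/2$ small customers meets every $T$ with $|T|>N/2$. Applying (7) to the column $x$ yields

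$$G(\emptyset)\le0,\qquad G(x)\le16-\mu_a\quad\text{if }|x|\ge N/2.\tag{9}$$

Now let $|x|=N/2$. Applying (7) to $x\cup\{b\}$ gives $G(x)\le12-\mu_a$. Applying it to $\{a\}\cup(X\setminus x)$ gives

$$F(\{a\}\cup(X\setminus x))\le16-\Big(\sum_S\mu_S-\mu_a-\mu_0\Big).$$

With the equation in (7) and $\mu_0\le2\Delta$, we obtain

$$12-\mu_a-3\Delta\le G(x)\le12-\mu_a\quad\text{if }|x|=N/2.\tag{10}$$

Proposition 2 now applies with $\eta=3\Delta$. It gives a set $L$ and an affine function $H$ with error at most $\omega=3A_r\Delta\sqrt{q/N}$. Put $\rho=N/(2|L|)\le5/9$. The mean of $H$ over the subsets of $L$ of size $N/2$ is $(1-\rho)H(\emptyset)+\rho H(L)$. By (9) and (10),

$$12-\mu_a-3\Delta\le\rho(16-\mu_a)+2\omega.$$

Since $\mu_a\le5$, this gives $2\omega\ge7-11\rho-3\Delta>1/2$. Thus $\Delta\ge\sqrt{N/q}/(12A_r)$, and we may take $\gamma_r=\min\{1/10,\,1/(12A_r)\}$. □

### 3.3. Subset row inequalities of any size

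With outsourcing, the larger SR-inequalities are slack at an almost optimal point. This reduces the general case to the previous one.

**Proposition 4.** *There are constants $\alpha,\gamma>0$ such that, if $N\le q\le\alpha N^2$, every set $\mathcal G$ of at most $q$ SR-inequalities for $I'_N$, with arbitrary $S$ and $k$, has $z^+(\mathcal G)\le68-\gamma\sqrt{N/q}$.*

*Proof.* Take $\alpha\le\alpha_3$ and put $h=N/2-1$. Define $\lambda^*$ by giving

- total weight 1, spread uniformly, to the columns $\{a\}\cup A$ with $A\subseteq X$ and $|A|=h$;
- weight 1 to $\{b\}$ and to each $\{d_t\}$;
- weight $1/4$ to $X$, and weight $1/4+1/N$ to each $\{i\}$ with $i\in X$.

Then $\lambda^*\in\Lambda$ and $c\lambda^*=68+32/N$. The singletons alone satisfy the path inequalities kept in the previous proof, because $|T|/4>N/16\ge1$. So $\lambda^*\in\Lambda^+$.

Consider an SR-inequality $(S,k)$. Put $m=\lfloor|S|/k\rfloor\ge1$, $t=|S\cap X|$ and $s=|S\cap\{a\}|$, so that $s+t\le(m+1)k-1$. Let $(A,A')$ be a uniformly random pair of disjoint $h$-subsets of $X$, and let $J=|A\cap S|$ and $J'=|A'\cap S|$. The sum

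$$\lfloor(s+J)/k\rfloor+\lfloor(s+J')/k\rfloor$$

is at most $m+1$. It equals $m+1$ only on the event $E$ that $s=1$, $J+J'=t=(m+1)k-2$, and $k$ divides $J+1$. Singletons have coefficient 0, and $X$ has coefficient at most $m$. By symmetry between $A$ and $A'$, the slack at $\lambda^*$ is at least

$$m-\frac m4-\frac{m+\Pr[E]}2=\frac m4-\frac{\Pr[E]}2 .$$

For $m\ge3$ this is at least $1/4$. For $m\le2$ we may assume $s=1$ and $t=(m+1)k-2$, since otherwise $E$ is empty.

If $m=2$, then $E$ requires $(J,J')$ to be $(k-1,2k-1)$ or its reverse. The probability of $(j,t-j)$ is $\binom hj\binom h{t-j}/\binom Nt$, which is symmetric and unimodal in $j$. The outcome $(k,2k-2)$ is thus at least as likely as each of these two. Hence $\Pr[E]\le2/3$, and the slack is at least $1/6$.

If $m=1$, then $E$ requires $J=J'=k-1$, and

$$\Pr[E]=\binom{2k-2}{k-1}\prod_{i=0}^{k-2}\frac{(h-i)^2}{(N-2i)(N-2i-1)}\le\binom{2k-2}{k-1}4^{-(k-1)}.$$

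The right side is $1/2$ for $k=2$ and at most $3/8$ for $k\ge3$.

So $\lambda^*$ satisfies every SR-inequality, with slack at least $1/16$ whenever $|S|>3$. By Proposition 3, some $\lambda'\in\Lambda^+$ satisfies the members of $\mathcal G$ with $|S|\le3$ and costs at most $68-\gamma_3\sqrt{N/q}$ in $I_N$. It costs no more in $I'_N$, and it violates the other members by less than 1. Therefore $(16\lambda^*+\lambda')/17$ satisfies all of $\mathcal G$. Its cost is at most

$$68+\frac{32}N-\frac{\gamma_3}{17}\sqrt{N/q}.$$

For small $\alpha$ we have $32/N\le(\gamma_3/34)\sqrt{N/q}$, so we may take $\gamma=\gamma_3/34$. □

### 3.4. Very small errors

For $k=2$, and without path inequalities, a nearly matching lower bound holds down to exponentially small errors. The rank argument is the one that Alon (2009) applied to small-bias sample spaces.

**Proposition 5.** *Let $n\ge3$ customers of unit demand lie at one point at distance $1/2$ from the depot, and let the capacity be $n-1$. The SR-inequalities with $k=2$ give the integer optimum 2. If a set $\mathcal G$ of $q$ of them has $z(\mathcal G)\ge2-\varepsilon$, where $2^{-(n-1)/2}\le\varepsilon<1/4$, then*

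$$q+n+1=\Omega\Big(\frac{n}{\varepsilon^2\log(1/\varepsilon)}\Big).$$

*If $z(\mathcal G)=2$, then $q\ge2^{n-1}-n-1$.*

*Proof.* The columns are the nonempty proper subsets of $C$, each of cost 1. For $S$ of odd size, (3) says that the columns with $|p\cap S|$ odd have weight at least 1. For $|S|=1$ this follows from (1). Each column has odd intersection with exactly half of the odd sets, as one sees by toggling one customer in $p$ and one outside $p$. Averaging gives the 2-path cut $\sum_p\lambda_p\ge2$.

Let $F$ be an optimal dual function for $\mathcal G$, as in (7) with $\mu=0$. Every column has $F(p)\le1$ and $F(p)\ge F(C)-F(C\setminus p)\ge1-\varepsilon$. Moreover, $1-F$ is a linear combination of at most $q+n+1$ functions $p\mapsto(-1)^{|p\cap S|}$.

Index a matrix by the subsets $x,x'$ that avoid one fixed customer, and give it the entries $1-F(x\triangle x')$. It has order $M=2^{n-1}$, rank at most $q+n+1$, unit diagonal, and off-diagonal entries in $[0,\varepsilon]$. If $\varepsilon=0$ its rank is $M$. For $M^{-1/2}\le\varepsilon<1/4$, Alon (2009) shows that every such matrix has rank $\Omega(\log M/(\varepsilon^2\log(1/\varepsilon)))$. □

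## 4. A Matching Upper Bound

We sample cuts in proportion to their optimal dual values, as Lipton and Young (1994) did for strategies in zero-sum games. Two estimates are needed. The dual values must have a small sum, and the sampling error must be small at all points of $\Lambda$ simultaneously.

### 4.1. A cheap point with slack in every cut

**Proposition 6.** *Let the costs be monotone, $0<\delta\le1$ and $\lambda\in\Lambda$. There is a point $\lambda^\circ\in\Lambda$ with $c\lambda^\circ\le60\delta^{-2}c\lambda$ that has slack at least $1/2$ in every rank-1 cut with $u\in[0,1-\delta]^C$ and $u(C)\ge1$. If $\lambda\in\Lambda^+$, then $\lambda^\circ\in\Lambda^+$.*

*Proof.* Let $\theta_0=\delta^2/30$. Form $p^\theta$ from $p$ by keeping each customer independently with probability $\theta$. With $\theta$ uniform on $[0,\theta_0]$, define

$$\lambda^\circ_{p'}=\frac2{\theta_0}\sum_p\lambda_p\Pr[p^\theta=p'],\qquad p'\ne\emptyset.$$

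A given customer is kept with probability $\theta_0/2$, so (1) and (4) are preserved. Monotonicity gives the cost bound.

Fix $u$ and $p$. Put $x=u(p)$, $U_\theta=u(p^\theta)$, and $\varphi(\theta)=\mathbb E f_u(p^\theta)$ for fixed $\theta$. We claim that

$$\frac2{\theta_0^2}\int_0^{\theta_0}\varphi(\theta)\,d\theta\ge\frac34\min\{x,2\}.\tag{11}$$

Suppose first that $x\le\delta/(4\theta_0)$. If $U_\theta\ge1$, then removing any one customer from $p^\theta$ leaves a sum of at least $\delta$. Hence $\lfloor U_\theta\rfloor\le\delta^{-1}\sum u_iu_j$, where the sum is over ordered pairs of distinct customers of $p^\theta$. So $\mathbb E\lfloor U_\theta\rfloor\le\theta^2x^2/\delta\le\theta x/4$. This gives $\varphi(\theta)\ge3\theta x/4$, and (11) follows.

Otherwise put $s=\delta/(8x)<\theta_0/2$. Couple the sets $p^\theta$ so that they increase with $\theta$. Then $U_{\theta+s}-U_\theta$ is distributed as $U_s$. The fractional parts of two numbers add up to at least the distance from their difference to the nearest integer. For a difference $t\ge0$, that distance is at least $t-t^2$. Since $\mathbb EU_s^2\le(1-\delta)sx+s^2x^2$, we get

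$$\varphi(\theta)+\varphi(\theta+s)\ge\mathbb E(U_s-U_s^2)\ge sx(\delta-sx)\ge\delta^2/10.$$

Integrating over $[0,\theta_0/2]$ shows that the left side of (11) is at least $\delta^2/(20\theta_0)=3/2$. This proves the claim.

Finally, $\min\{u(p),2\}\ge u(p)\min\{1,2/u(C)\}$. Summing (11) with weights $\lambda_p$ gives $f_u(\lambda^\circ)\ge\frac34\min\{u(C),2\}$. For $u(C)\ge1$ this is at least $f_u(C)+1/2$. □

### 4.2. The sampling error

The set $\Lambda$ may have exponential dimension. However, a fractional solution has a random summary of $O(n\log K)$ bits, on average, from which every cut of denominator at most $K$ can be estimated. We combine such summaries with the standard technique of chaining against a prior (see Audibert and Bousquet 2007).

**Proposition 7.** *Let $u_1,\dots,u_q$ be multiplier vectors with denominators at most $K$, where $K\ge2$ is an integer. For independent uniform signs $s_j\in\{-1,1\}$,*

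$$\mathbb E\sup_{\lambda\in\Lambda}\sum_{j=1}^qs_j\,e^{-f_{u_j}(\lambda)}\le80\sqrt{qn\ln K}.$$

*Proof.* *(i) The summaries.* Given $\lambda$, take an independent Poisson number of copies of each column $p$, with mean $\lambda_p$. Let $\xi_j$ be the product of $1-f_{u_j}(p)$ over all copies. Then $\mathbb E\xi_j=e^{-f_{u_j}(\lambda)}$.

Place each copy at an independent uniform point of $[0,1)$. At level $\ell=0,1,\dots$, divide this interval into $B_\ell=K^216^\ell$ equal buckets. Let $Z_\ell(i,b)$ be the number of copies in bucket $b$ that contain customer $i$. Define

$$\xi_{j\ell}=\prod_b\Big(1-\operatorname{frac}\Big(\sum_iu_{ji}Z_\ell(i,b)\Big)\Big),$$

where frac denotes the fractional part. We claim that

$$\mathbb E(\xi_{j\ell}-\xi_j)^2\le10\cdot4^{-\ell}.\tag{12}$$

Call $p$ *active* if $f_{u_j}(p)\ne0$, in which case $f_{u_j}(p)\ge1/K$. Let $w$ be the total $\lambda$-weight of the active columns.

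Suppose $w\le K2^\ell$. Both variables in (12) lie in $[0,1]$, and they agree unless two active copies share a bucket. That has probability at most $w^2/(2B_\ell)\le4^{-\ell}$.

Suppose $w>K2^\ell$. Then $\mathbb E\xi_j\le e^{-2^\ell}$. Let $k$ be the denominator of $u_j$ and put $\tau=w/B_\ell$. By Fourier inversion modulo $k$, the sum in a given bucket is an integer with probability at most

$$\frac1k\sum_{t=0}^{k-1}e^{-\tau_t},\qquad\text{where }\tau_t=\sum_p\frac{\lambda_p}{B_\ell}\big(1-\cos(2\pi t\,u_j(p))\big).$$

The $\tau_t$ lie in $[0,2\tau]$ and have mean $\tau$. By convexity, the probability is at most $(1+e^{-2\tau})/2\le1-\min\{\tau,1\}/3$. A bucket whose sum is not an integer contributes a factor of at most $1-1/K$, and the buckets are independent. Hence

$$\mathbb E\xi_{j\ell}\le e^{-\min\{w,B_\ell\}/(3K)}\le e^{-2^\ell/3}.$$

Now (12) follows from $(\xi_{j\ell}-\xi_j)^2\le\xi_{j\ell}+\xi_j$ and $t^2e^{-t/3}\le5$ for $t\ge0$.

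Put $D_{j0}=\xi_{j0}$ and $D_{j\ell}=\xi_{j\ell}-\xi_{j,\ell-1}$ for $\ell\ge1$. By (12),

$$e^{-f_{u_j}(\lambda)}=\sum_{\ell\ge0}\mathbb ED_{j\ell},\qquad\mathbb ED_{j\ell}^2\le100\cdot4^{-\ell}.\tag{13}$$

The buckets are nested, so $D_{j\ell}$ is a function of the matrix $Z_\ell$. This function does not depend on $\lambda$.

*(ii) One level.* Fix $\ell$. For a nonnegative integer $n\times B_\ell$ matrix $Z$ with row sums $m_i$, put

$$W(Z)=\prod_i2^{-m_i-1}B_\ell^{-m_i}.$$

At most $B_\ell^m$ rows have sum $m$, so $\sum_ZW(Z)\le1$. By (1), each row sum of $Z_\ell$ has mean 1. Therefore, for every $\lambda\in\Lambda$,

$$\mathbb E\ln\frac1{W(Z_\ell)}=n\ln(4B_\ell)\le4(\ell+1)\,n\ln K.\tag{14}$$

For $\eta>0$ define

$$M(s)=\ln\sum_ZW(Z)\exp\Big(\eta\sum_js_jD_{j\ell}(Z)-\frac{\eta^2}2\sum_jD_{j\ell}(Z)^2\Big).$$

Since $\cosh t\le e^{t^2/2}$, we have $\mathbb E_se^{M(s)}\le1$, and so $\mathbb E_sM(s)\le0$. Each term of the sum is at most $e^{M(s)}$. Thus every $Z$ satisfies

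$$\sum_js_jD_{j\ell}(Z)\le\frac{M(s)+\ln(1/W(Z))}\eta+\frac\eta2\sum_jD_{j\ell}(Z)^2.$$

Set $Z=Z_\ell$ and take the expectation over the Poisson sample. By (13) and (14), the right side then has an upper bound independent of $\lambda$. Taking the supremum over $\lambda$, averaging over $s$ and choosing the best $\eta$ gives

$$\mathbb E_s\sup_\lambda\sum_js_j\,\mathbb ED_{j\ell}\le2^{-\ell}\sqrt{800(\ell+1)\,qn\ln K}.$$

Sum over $\ell$. By Cauchy-Schwarz, $\sum_\ell2^{-\ell}\sqrt{\ell+1}\le\sqrt8$, which completes the proof. □

### 4.3. Selecting the cuts

**Proposition 8.** *Let the costs be monotone, $K\ge2$ and $0<\delta\le1$. Let $\mathcal F$ be any family of rank-1 cuts with denominators at most $K$ and multipliers at most $1-\delta$. For every $q\ge1$ there is a set $\mathcal G\subseteq\mathcal F$ of at most $q$ cuts with*

$$z(\mathcal G)\ge\Big(1-\frac{6\cdot10^4}{\delta^2}\sqrt{\frac{n\ln K}q}\Big)z(\mathcal F).$$

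*The same statement holds with $z^+$ on both sides.*

One can always take $\delta=1/K$. For SR-inequalities one can take $\delta=1/2$.

*Proof.* Discard the cuts with $u(C)<1$, which read $0\le0$. By LP duality there are $y_u\ge0$ with

$$c\lambda\ge z(\mathcal F)+\sum_{u\in\mathcal F}y_u\big(f_u(\lambda)-f_u(C)\big)\qquad\forall\lambda\in\Lambda.\tag{15}$$

Let $Y=\sum_uy_u$. If $Y=0$, the empty set suffices. Otherwise apply Proposition 6 to an optimal solution and insert $\lambda^\circ$ in (15). This gives $Y\le120\delta^{-2}z(\mathcal F)$.

Let $v_u(\lambda)=\max\{0,f_u(C)-f_u(\lambda)\}$ be the violation of cut $u$, and let $\bar v=\sum_u(y_u/Y)v_u$. Draw $u_1,\dots,u_q$ independently with probabilities $y_u/Y$. The symmetrization inequality (Shalev-Shwartz and Ben-David 2014, Lemma 26.2) gives

$$\mathbb E\sup_\lambda\Big(\bar v(\lambda)-\frac1q\sum_jv_{u_j}(\lambda)\Big)\le\frac2q\,\mathbb E\sup_\lambda\sum_js_jv_{u_j}(\lambda).\tag{16}$$

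The contraction lemma (ibid., Lemma 26.9) states that applying an $L$-Lipschitz function to each coordinate multiplies such an expected signed supremum by at most $L$. We have $v_u(\lambda)=\psi_u(e^{-f_u(\lambda)})$, where $\psi_u(t)=\max\{0,f_u(C)+\ln t\}$. This function vanishes for $t\le1/e$, so it is $e$-Lipschitz. By Proposition 7, (16) is at most $160e\sqrt{n\ln K/q}$.

Fix a sample $\mathcal G$ for which the supremum on the left of (16) is at most this value. If $\lambda\in\Lambda$ satisfies $\mathcal G$, then $\bar v(\lambda)\le160e\sqrt{n\ln K/q}$. By (15), $c\lambda\ge z(\mathcal F)-Y\bar v(\lambda)$. The claim follows because $120\cdot160e<6\cdot10^4$. For $z^+$, replace $\Lambda$ by $\Lambda^+$ throughout. □

**Corollary 1.** *Let $q(n,\varepsilon)$ be the least number such that, in every feasible VRPTW instance with $n$ customers and the triangle inequality, some set of at most $q(n,\varepsilon)$ three-row inequalities attains a fraction $1-\varepsilon$ of the bound given by all of them. There are constants $c_0,\varepsilon_0>0$ such that*

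$$q(n,\varepsilon)=\Theta(n/\varepsilon^2)\qquad\text{for }c_0/\sqrt n\le\varepsilon\le\varepsilon_0.$$

*In the same range, the corresponding number for the family of all SR-inequalities, taken over Set Partition Problems with monotone costs, is $\Omega(n/\varepsilon^2)$ and $O(n\log n/\varepsilon^2)$.*

*Proof.* The upper bounds are Proposition 8 with $\delta=1/2$, and with $K=2$ or $K=n$.

For the lower bounds, let $\gamma$ be the constant of Proposition 3 or 4 and take $q=\lfloor N\gamma^2/(2(68\varepsilon)^2)\rfloor$. For suitable $c_0$ and $\varepsilon_0$, this $q$ is in the range of that proposition. Any $q$ cuts then leave a gap larger than $68\varepsilon$, while the whole family gives 68 by Proposition 1.

This covers $n=N+6$. For other $n$, add up to three customers of demand $2N$ at the depot. Each is served alone at no cost, and a cut that involves them is implied by its restriction to the other customers. □

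## 5. Concluding Remarks

Under monotone costs and for a fixed relative accuracy, a linear number of the $\binom n3$ three-row inequalities is always enough. In the worst case the number grows quadratically with $1/\varepsilon$, in the range stated above. No selection rule avoids this growth, even with other multipliers on a bounded number of rows and with all path inequalities present.

The results concern the LP bound before branching. The upper bound is an existence statement, since it samples from an optimal dual solution of the full LP, and its constant is far too large to guide an implementation.

Three questions remain open. We do not know whether the factor $\ln K$ in Proposition 8 is necessary, or whether Proposition 4 holds for routing instances without outsourcing. We also do not know how many cuts are needed when both the number of rows and the multipliers of a rank-1 cut are unrestricted.

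## References

Alon, N. 2009. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing* **18** 3–15.

Andoni, A., J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, Q. Zhang. 2016. On sketching quadratic forms. *Proc. ITCS 2016*.

Audibert, J.-Y., O. Bousquet. 2007. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research* **8** 863–889.

Baldacci, R., N. Christofides, A. Mingozzi. 2008. An exact algorithm for the vehicle routing problem based on the set partitioning formulation with additional cuts. *Mathematical Programming* **115** 351–385.

Bansal, N., O. Svensson, L. Trevisan. 2019. New notions and constructions of sparsification for graphs and hypergraphs. *Proc. FOCS 2019*. arXiv:1905.01495.

Basu, A., P. K. Kothari, R. Meka, S. Tudose. 2026. Optimal sparsifiers for Abelian Cayley graphs. arXiv:2607.08261.

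Batson, J., D. A. Spielman, N. Srivastava. 2012. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* **41** 1704–1721.

Cook, W., J. L. Rich. 1999. A parallel cutting plane algorithm for the vehicle routing problem with time windows. Technical report, Rice University.

Diaconis, P., D. Freedman. 1980. Finite exchangeable sequences. *Annals of Probability* **8** 745–764.

Faldum, S., T. Gschwind, S. Irnich. 2025. Subset-row inequalities and unreachability in path-based formulations for vehicle routing and scheduling problems. *Networks* **87**(2) 111–130.

Filmus, Y., H. Hatami, N. Keller, N. Lifshitz. 2016. On the sum of the $L_1$ influences of bounded functions. *Israel Journal of Mathematics* **214** 167–192.

Jepsen, M., B. Petersen, S. Spoorendonk, D. Pisinger. 2006. A non-robust branch-and-cut-and-price algorithm for the vehicle routing problem with time windows. Technical Report 06/03, DIKU, University of Copenhagen. Journal version: *Operations Research* **56** (2008) 497–511.

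Klein, P., N. E. Young. 2015. On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing* **44** 1154–1172.

Kohl, N., J. Desrosiers, O. B. G. Madsen, M. M. Solomon, F. Soumis. 1999. 2-path cuts for the vehicle routing problem with time windows. *Transportation Science* **33** 101–116.

Lipton, R. J., N. E. Young. 1994. Simple strategies for large zero-sum games with applications to complexity theory. *Proc. STOC 1994*.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Pecin, D., A. Pessoa, M. Poggi, E. Uchoa, H. Santos. 2017. Limited memory rank-1 cuts for vehicle routing problems. *Operations Research Letters* **45** 206–209.

Pelleg, E., S. Živný. 2021. Additive sparsification of CSPs. *Proc. ESA 2021*. arXiv:2106.14757.

Petersen, B., D. Pisinger, S. Spoorendonk. 2008. Chvátal-Gomory rank-1 cuts used in a Dantzig-Wolfe decomposition of the vehicle routing problem with time windows. *The Vehicle Routing Problem: Latest Advances and New Challenges*. Springer, 397–419.

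Shalev-Shwartz, S., S. Ben-David. 2014. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.
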